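# The Approximation Complexity of Entropy-Bounded Information Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how efficiently one can maximize $I(X;T)$ subject to $H(T)\le R$. Ebrahimi, Chen and Khisti introduced this problem, Entropy-Bounded Information Maximization (EBIM), as the encoder step of minimum entropy coupling with bottleneck. Their greedy algorithm loses at most $h(p_2)$, the binary entropy of the second largest source probability, which can be a full bit. We reduce the gap to any $\varepsilon>0$, in time $O(n)+2^{(1/\varepsilon)^{1/6+o(1)}}$ for a source with $n$ symbols. We then prove that the exponent $1/6$ is optimal under the Exponential Time Hypothesis, and that no fully polynomial scheme exists unless P = NP. We also show that an optimal encoder needs to randomize only one symbol. This proves a corrected form of a conjecture of Ebrahimi et al., and we give a counterexample to its literal form.

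## 1 Introduction

In the lossy compression chain $X\to T\to Y$, a source $X\sim p_X$ is encoded as $T$ under the rate limit $H(T)\le R$, and a decoder produces $Y$ from $T$. Minimum entropy coupling with bottleneck (MEC-B) [1] asks for the largest $I(X;Y)$ when the distribution of $Y$ is prescribed. Ebrahimi, Chen and Khisti [1] design the decoder by minimum entropy coupling and the encoder by the following problem.

> **Entropy-Bounded Information Maximization (EBIM)**
> $$\mathcal I(p_X,R)=\max_{p_{T|X}}\ I(X;T)\qquad\text{s.t.}\quad H(T)\le R. \tag{1}$$

Their main guarantee [1, Theorem 2] is an $O(n\log n)$ algorithm that finds a deterministic encoder within $h(p_2)$ of the optimum. Deterministic encoders cannot do better in general. For a binary source and $R$ just below $H(X)=h(p_2)$, only the constant map is feasible, while $\mathcal I(p_X,R)$ is close to $h(p_2)$. A better guarantee must therefore use randomization.

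In Section 3 we show that an optimal encoder needs to randomize at most one symbol. Section 3.1 uses this to solve (1) within any $\varepsilon>0$, without relaxing the rate limit, in time $O(n)+2^{(1/\varepsilon)^{1/6+o(1)}}$. Section 3.2 gives the matching lower bound. The proofs are in Appendix A.

## 2 Related Work

**Couplings and Minimum Entropy Coupling.** Minimum entropy coupling is NP-hard [2]. It has additive approximation schemes for a fixed number of marginals [3] and for arbitrarily many [4]. These results fix every marginal, whereas in EBIM the distribution of $T$ is free. Nguyen et al. [5] study MEC-B with common randomness and solve the Bernoulli case.

**Lossy Source Coding and Aggregation.** Maximizing $H(g(X))$ under a bound on the number of values of $g$ is NP-hard and can be approximated within an additive constant [6]. After [1], the closest work is that of Bruno and Vaccaro [7]. They impose $H(g(X))\le R$ and give exact and greedy algorithms for deterministic maps that merge only consecutive symbols. The same authors prove NP-hardness of the information bottleneck [8], where the constraint is on $I(X;T)$. We know of no earlier approximation scheme or running time lower bound for (1).

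**Load Balancing.** Chen, Tao and Verschae [9] show that the optimal exponent of $1/\varepsilon$ for $\ell_q$-norm load balancing is $1/2$. We borrow two ideas from them: a smooth objective permits coarse size classes, and progression-free sets permit hardness reductions with nearly linear numbers. EBIM differs in that the number of bins is free and the objective must approach a target from below.

## 3 Entropy-Bounded Information Maximization

Let $p_X$ have entries $p_1\ge\dots\ge p_n>0$ and let $0\le R\le H(X)$. The code alphabet may be any finite set. Entropies are in nats, $\phi(z)=-z\ln z$, and $h(z)=\phi(z)+\phi(1-z)$. We identify an encoder with the matrix $p_{XT}$, whose rows are source symbols. A symbol is *split* if its row has two nonzero entries.

**Theorem 1.** *The maximum in (1) is attained, and every optimal encoder has $H(T)=R$. Some optimal encoder is obtained from a deterministic map by moving at most half the mass of one symbol, either to a new column or to a heaviest one among the other columns.*

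It was conjectured in [1, Section 3.2] that the optimum is found by applying these two kinds of move to all deterministic maps, with the symbol chosen by a rule derived for infinitesimal moves. Theorem 1 proves this when every symbol is tried. The example in Appendix A.1 shows that the infinitesimal rule can choose the wrong symbol.

**Remark 1.** One split already improves on $h(p_2)$. Start from $T=X$ and move symbols $2,\dots,n$ continuously, one after another, into the column of symbol 1. Stop when $H(T)=R$. The gap is at most $H(T|X)\le p_2\ln 2\le h(p_2)/2$.

### 3.1 Proposed Approximation Scheme

For a partition $\pi$ of weighted items with block masses $q_j$, write $\Phi(\pi)=\sum_j\phi(q_j)$. The scheme searches over partitions that can be built with little memory.

**Definition 1.** Fix a list of items sorted by mass. A partition has *width* at most $w$ if the items can be placed in their blocks one at a time so that, at every moment, the placed items form at most $w$ intervals of the list and at most $w$ blocks are partly filled.

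Throughout, $k$ is a power of two exceeding a sufficiently large absolute constant, and
$$\delta=k^{-6},\qquad L=\log_2k,\qquad \rho=\lceil3\sqrt L\,\rceil,\qquad \lambda=2^\rho,\qquad \Lambda=\lambda^7 .$$
Thus $\lambda$ grows faster than every power of $L$, while $\Lambda=k^{o(1)}$.

**Lemma 1.** *Suppose every item has mass at least $\delta$ and the total mass is at most 1. For every partition $\pi$ there is a partition $\pi'$ of width at most $kL^5$ with*
$$\Phi(\pi)-\Lambda^7\delta\le\Phi(\pi')\le\Phi(\pi).$$

Call a symbol *heavy* if its probability is at least $\delta$, and *light* otherwise. Let $\mu$ be the total light mass. A *candidate* assigns the heavy symbols to columns as follows.

- At most one symbol $x$ is split, into parts $a$ and $p_x-a$, where $a$ is a multiple of $\delta^4$.
- The other heavy symbols form a partition of width at most $2kL^5$.
- One column, possibly empty, is *marked*.

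For column masses $c_j$ and marked mass $c_*$, define
$$H^+=\sum_j\phi(c_j)+\sum_{i\text{ light}}\phi(p_i),\qquad H^-=\sum_j\phi(c_j)+\phi(c_*+\mu)-\phi(c_*).$$
These are the code entropies when the light symbols get their own columns and when they all join the marked column. The *score* is $V=\min\{H^+,R\}-D$, where $D=p_xh(a/p_x)$, or $D=0$ if no symbol is split.

> **Algorithm 1: EBIM Approximation Scheme**
>
> **Input:** $p_X,R,\varepsilon$. **Output:** $p_{XT}$.
> 1. If $R\le\varepsilon$, return the constant encoder. Otherwise take the least admissible $k$ with $\Lambda^8\delta\le\varepsilon$.
> 2. Use the dynamic program of Appendix A.3 to find a candidate of largest computed score among those whose computed $H^-$ is at most $R+\delta^2/32$.
> 3. Give each light symbol its own column. Then move the light symbols, one at a time, to the marked column.
> 4. For $\beta=\delta/n,2\delta/n,\dots,\delta$, modify the last encoder of Step 3 by replacing its output with its most likely output with probability $\beta$.
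> 5. Return the first encoder in Steps 3 and 4 whose entropy, computed within $\delta^3$, is at most $R-\delta^3$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, the output of Algorithm 1 satisfies $H(T)\le R$, and its mutual information $\widehat I$ satisfies*
$$\mathcal I(p_X,R)-\widehat I\le\varepsilon .$$
*The algorithm is deterministic and uses $O(n)+2^{(1/\varepsilon)^{1/6+o(1)}}$ operations.*

An operation is an arithmetic step or a logarithm at $O(\log(n/\varepsilon))$ bits of precision. In the bit model with rational inputs, the term $O(n)$ becomes a polynomial in the input length.

### 3.2 Optimality of the Running Time

By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [10].

**Theorem 3.** *Consider algorithms that, given rational $p_X,R,\varepsilon$, return a feasible encoder within $\varepsilon$ of $\mathcal I(p_X,R)$.*

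1. *Under ETH, none runs in time $2^{O((1/\varepsilon)^c)}\cdot\mathrm{poly}(\text{input length})$ for any $c<1/6$.*
2. *Unless P = NP, none runs in time polynomial in the input length and $1/\varepsilon$.*

The hard instances give some intuition for the exponent. They have $m$ symbols of mass about $1/m$, and their columns must be equalized using symbols of mass about $m^{-3}$. An imbalance of $m^{-4}$ per column is hard to rule out, and it costs about $m^{-6}$ in entropy.

## 4 Conclusion

We replaced the gap $h(p_2)$ for EBIM by an arbitrary $\varepsilon$, and showed that under ETH the cost of this accuracy is $2^{(1/\varepsilon)^{1/6\pm o(1)}}$. The constants in Algorithm 1 are very large, so the encoder of Remark 1 is the one suited to practice. Our guarantees concern the encoder step. An approximation scheme for the joint MEC-B problem is left open.

## A Mathematical Proofs

We use two elementary facts.

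**(F1)** Moving mass $a$ from one column to another, possibly new, changes $\sum_j\phi(q_j)$ by at most $a\ln(e/a)$. Indeed, $-a\le\phi(z+a)-\phi(z)\le\phi(a)$ whenever $z+a\le1$.

**(F2)** If only $x$ is split, with smaller part $b$, then $H(T|X)=p_xh(b/p_x)$. This is strictly increasing in $b$ and is at least $b$.

### A.1 Proof of Theorem 1

We combine the extreme point argument for quantizers [11] with the replacement of entropy by expected code length [12].

Take a feasible encoder with positive column sums $q_t$. Consider the polytope of nonnegative matrices $P$ with row sums $p_X$ and
$$\sum_{x,t}P(x,t)\ln(1/q_t)\le R .$$
It contains the given encoder, and all its points are feasible by Gibbs' inequality. Mutual information is convex in $P$, so some vertex is at least as good as the given encoder.

A vertex has at most $n+1$ nonzero entries, and each row needs one. Hence it is deterministic apart from at most one split symbol. In particular $n+1$ columns suffice, and the maximum exists by compactness.

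If $H(T)<R\le H(X)$, some column contains two symbols. Moving a little of one of them to a new column preserves feasibility. It strictly increases $I(X;T)$, because it divides a column into two with different posteriors. So $H(T)=R$ at every optimum.

Now take any optimal encoder with one split symbol, and let $b>0$ be its smaller part. Moving $b$ back to the larger part gives a deterministic map $g$. We have $H(g(X))\ne R$, since otherwise $g$ would be better. Adding $b$ to a column of mass $c$ contributes $\phi(c+b)-\phi(c)$, which strictly decreases in $c$.

- If $H(g(X))<R$ and the destination of $b$ is not new, redirecting $b$ to a new column gives entropy above $R$.
- If $H(g(X))>R$ and the destination is not a heaviest other column of $g$, redirecting $b$ to such a column gives entropy below $R$.

In either case, by continuity, a redirected move of some $b'<b$ gives entropy exactly $R$. By (F2) this contradicts optimality. ∎

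**Example.** The rule of [1] allows two moves from a deterministic map. One sends mass to a new column from the cell that is smallest relative to its column. The other sends mass from the lightest column to the heaviest.

Let $p_X=(0.3+\eta,\,0.3-\eta,\,0.2,\,0.2)$ and $R=h(0.4)+r$, with $r>0$ small and fixed. For small $\eta\ge0$, the only partition with entropy near $h(0.4)$ is $g=\{1,2\},\{3,4\}$. Since $g$ is feasible, an optimal encoder with one split has $H(T|X)\le r$. By (F1), (F2) and the proof above, it arises from $g$ by a move to a new column.

At $\eta=0$, moving mass $qu$ out of the column of mass $q$ requires $qh(u)=r$ and gives
$$H(T|X)=r\,\frac{h(2u)}{2h(u)} .$$
The function $uh'(u)/h(u)=1+\ln(1-u)/h(u)$ strictly decreases, since $-\ln(1-u)/u$ increases and $h(u)/u$ decreases. So $h(2u)/h(u)$ strictly decreases, and $q=0.4$ is strictly better than $q=0.6$. By continuity this persists for small $\eta>0$.

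The optimum therefore lies strictly between $g$ and $\{1,2\},\{3\},\{4\}$. From either end, the rule splits symbol 2 or moves mass into $\{1,2\}$, so it misses the optimum.

### A.2 Proof of Lemma 1

We need three tools. The *mesh* of a finite set of reals is the largest gap between consecutive elements.

**Lemma 2.** *If $\operatorname{mesh}A_{i+1}\le\operatorname{diam}A_i$ for $0\le i<r$, then $\operatorname{mesh}(A_0+\dots+A_r)\le\operatorname{mesh}A_0$.*

*Proof.* The convex hulls of consecutive translates $A_0+a$, $a\in A_1$, intersect. So $A_0+A_1$ has mesh at most $\operatorname{mesh}A_0$. Its diameter is at least $\operatorname{diam}A_1$, and we induct. ∎

**Lemma 3.** *Suppose some blocks of a partition have width at most $w$ with respect to the sorted list of their own items, and all but $u$ of the other blocks are singletons. Then the partition has width at most $w+u+2$.*

*Proof.* The other items form runs in the full list. Place the initial run first, and place every later run immediately after the item preceding it. This adds at most two intervals and at most $u$ partly filled blocks. ∎

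**Lemma 4.** *Any $\Lambda$ items, each of mass at least $s\ge\delta$ and of total mass at most 1, have a family of partitions whose $\Phi$-values form a set of mesh at most $\delta$ and diameter at least $\lambda s/4$.*

*Proof.* We first find disjoint subsets of almost equal mass, following [14]. Round the masses down to multiples of $k^{-8}$. The subsets of size $\rho$ have at most $k^8+1\le\lambda^\rho$ different rounded sums. So at least $(\lambda^6/\rho)^\rho>\rho!\,(\lambda^5)^\rho$ of them share one sum.

The sunflower lemma [13] says that a family of more than $\rho!(P-1)^\rho$ sets of size $\rho$ contains $P$ sets whose pairwise intersections all coincide. Removing this intersection gives $\lambda^5$ disjoint nonempty sets, called *atoms*, whose masses differ by at most $\rho k^{-8}$. Let $v\ge s$ be the smallest of these masses, and suppose for now that every atom has mass $v$.

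For $2\le r\le\rho$, a *switch of order $r$* has two positions. One forms $\binom ri$ blocks of $\lambda+i$ atoms for each even $i\le r$. The other does the same for odd $i$. Both use $2^{r-1}(\lambda+r/2)\le\lambda^2$ atoms. Their $\Phi$-values differ by $v$ times an $r$-th finite difference of $z\ln z$. By the mean value theorem, this has absolute value
$$e_r=v\,(r-2)!\,\xi_r^{1-r}\qquad\text{for some }\xi_r\in[\lambda,2\lambda].$$
Hence
$$e_r/e_{r+1}\le2^r\lambda\le\lambda^2,\qquad e_2\ge v/(2\lambda),\qquad e_\rho\le(\rho/\lambda)^{\rho-1}\le k^{-8}.$$

Build $\lambda^2$ disjoint switches of each order, using at most $\rho\lambda^4\le\lambda^5$ atoms. Leave unused items as singletons. Order $r$ contributes an arithmetic progression with step $e_r$ and diameter $\lambda^2e_r$. By Lemma 2, the sum of these has mesh at most $k^{-8}$. Its diameter is at least $\lambda v/2$.

Restoring the true masses changes each value by $O(\lambda^5\rho k^{-8}L)\le k^{-7}$, because $|\phi'|=O(L)$ on $[\delta,1]$. ∎

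We now prove Lemma 1. During the proof, $O(kL^4)$ blocks are declared *special*. A block is *ordinary* if it is neither special nor a singleton. By Lemma 3, it suffices to reach a partition whose ordinary blocks have width $O(kL^4)$.

#### Step 1: Reduction to nearly equal blocks

Let $Q$ be the largest block mass in $\pi$. Declare one block of this mass special and call it the *sink*. Its mass will only increase.

In an ordinary block of mass $q_j$, an item of mass above $q_j/2$ is the *anchor*, if there is one. The other items are *loose*, and their total mass $s_j\ge\delta$ is the *load*. Divide the ordinary blocks into $O(L)$ groups according to $s_j\in[s,2s)$, where $s=2^i\delta$. Declare all blocks special in groups with fewer than $k$ blocks.

Treat the remaining groups $G$ in turn, and write $\tau=\sum_{j\in G}s_j\ge ks$. Making all items of $G$ singletons would raise $\Phi$ by at least $\tau\ln2\ge\Lambda^2s$. By concavity, moving all its loose items to the sink would lower $\Phi$ by at least
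$$\Gamma=\sum_{j\in G}s_j\phi'(q_j)-\int_0^\tau\phi'(Q+z)\,dz=\sum_{j\in G}s_j\ln\frac Q{q_j}+\int_0^\tau\ln\Big(1+\frac zQ\Big)dz .$$

*Case $\Gamma\ge\Lambda^2s$.* Make the anchors singletons. Apply Lemma 4 to $\Lambda$ of the loads, each treated as one item, obtaining a set of values $A_0$. Make the other loose items singletons, and then move them to the sink one at a time. By (F1), this gives a set of values $A_1$ of mesh $O(sL)\le\operatorname{diam}A_0$.

The two choices are independent, so the attainable values of $\Phi$ have mesh at most $\delta$. By (F1), they come within $O(\Lambda sL)<\Lambda^2s$ of both extremes described above. They therefore lie on both sides of the current value. Choose a configuration that lowers $\Phi$ by an amount in $[0,\delta]$, and declare the at most $\Lambda$ blocks from Lemma 4 special. No ordinary block of $G$ remains.

*Case $\Gamma<\Lambda^2s$.* Then $\sum_{j\in G}\ln(Q/q_j)\le\Lambda^2$. So all but at most $k$ blocks satisfy $Q-q_j\le\Lambda^2Q/k$. Declare the exceptions special. Moreover,
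$$\frac\tau2\ln\Big(1+\frac\tau{2Q}\Big)\le\Gamma\le\frac{\Lambda^2\tau}k .$$
This gives $\tau\le8\Lambda^2Q/k$ and $s_j\le2\tau/k\le16\Lambda^2Q/k^2$.

In total, Step 1 lowers $\Phi$ by $O(L\delta)$ and creates $O(kL)$ special blocks. Let $M$ ordinary blocks remain. If $M<k$, declare them special and stop. Otherwise $M\ge k$ and $MQ\le2$.

#### Step 2: Rescaling

Measure mass in units of $U=\Lambda^3Q/k^2$. In these units, call the mass of an item its *size* and the mass of a block its *level*. By Step 1, the ordinary blocks have these properties:

- Each has an anchor of size above 1 and a load of at most 1.
- The loads sum to at most $k$.
- The levels lie in an interval of length $k$.

Put $\Psi=-(Q/U^2)\Phi=\sum_j\psi(y_j)$, where $y_j$ are the levels. All blocks modified below have mass $(1+o(1))Q$, so $\psi''(y)=Q/(Uy)\in[1/2,2]$. Suppose size $x$ is moved from a block left at level $y$ to a block previously at level $y'$. Then $\Psi$ changes by
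$$\theta\,x\,(y'-y)\qquad\text{for some }\theta\in[1/2,2]. \tag{2}$$
It suffices to finish the construction while raising $\Psi$ by an amount between $0$ and $O(M/k^2)$. This lowers $\Phi$ by $O(\Lambda^6MQk^{-6})=O(\Lambda^6\delta)$. Note that $1/k\le M/k^2$.

A loose item has *scale* $\alpha\in\{1,\frac12,\frac14,\dots\}$ if its size lies in $(\alpha/2,\alpha]$. There are $O(L)$ scales. For each scale, list by level the ordinary blocks containing an item of that scale. Let $J_i$ be this list with $ikL^2$ blocks trimmed from each end. Let $d_i$ be the difference between its extreme levels, or $0$ if it is empty.

Take the least $i\ge1$ such that $d_i\le100/\alpha$ or $d_i\ge d_{i-1}/2$. Since $d_0\le k$, we have $i\le L$. Set
$$J=J_i,\qquad d=d_i,\qquad \omega=\min\{\alpha/k,\ 100/(kd)\},$$
where $100/0=\infty$. Call the scale *tame* if the sizes of its items in $J$ can be covered by $kL^3$ intervals of length $\omega$. It is always tame when $d\le100/\alpha$.

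#### Step 3: The case where every scale is tame

Declare all trimmed blocks special. There are $O(kL^4)$ of them. Divide the remaining loose items into $O(kL^4)$ *classes* using the covering intervals, made disjoint. Divide the anchors into classes using consecutive size intervals of length $1/k$.

The blocks meeting one anchor class have levels within 2 of each other. Thus every class satisfies
$$(\text{range of its sizes})\cdot(\text{range of the levels of its blocks})=O(1/k). \tag{3}$$

We permute the items of each class among the positions, or *slots*, occupied by that class. Any such rearrangement gives new levels with $|y_j'-y_j|\le3/k$. Writing $\ell=\sum_j\psi'(y_j)(y_j'-y_j)$, Taylor's theorem gives
$$\ell\le\Psi'-\Psi\le\ell+9M/k^2,$$
where $\Psi'$ is the new value of $\Psi$.

Order the blocks, and hence the slots, by increasing $y_j$. By the rearrangement inequality, $\ell\ge0$ if every class fills its slots in increasing order of size, and $\ell\le0$ if every class fills them in decreasing order.

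Pass from the first arrangement to the second, one class at a time. In each class exchange the first and last items, then the second and second to last, and so on. By (3), each exchange changes $\ell$ by $O(1/k)$. Some arrangement on this path therefore has $0\le\ell\le O(1/k)$, and it changes $\Psi$ as required.

To bound its width, fill the blocks one after another in the same order. In each class, an initial segment of the slots holds at most two intervals of items. So the loose classes contribute $O(kL^4)$ intervals. While a block of original level $y$ is being filled, the anchor classes entirely below $y-1$ are exhausted, and those entirely above $y$ are untouched. So the anchors contribute $O(k)$ intervals. The width is $O(kL^4)$.

#### Step 4: The case where some scale $\alpha$ is not tame

Here we eliminate all ordinary blocks. We have $100/\alpha<d\le k$, $\omega=100/(kd)$ and $d_{i-1}\le2d$. Let $J^-$ and $J^+$ be the $kL^2$ low blocks and the $kL^2$ high blocks trimmed in the last round. Each level in $J^+$ exceeds each level in $J^-$ by between $d$ and $2d$. Declare these blocks special.

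Greedy covering finds more than $kL^3$ items of scale $\alpha$ in $J$ whose consecutive sizes differ by more than $\omega$. Form disjoint pairs of consecutive items. The differences sum to at most $\alpha$, so at most $k$ of them exceed $\alpha/k$. The others lie in at most $L$ dyadic ranges. Hence at least $kL^2/4$ pairs have difference in $[x,2x]$ for a common $x$ with
$$1/(kd)\le x\le1/k .$$
The $O(kL)$ items needed for the stations below are taken from these pairs.

A *station* consists of a lower block and an upper block, and different stations are disjoint. There are two kinds.

- A *far* station has one block from $J^-$ and one from $J^+$.
- A *near* station starts with two blocks of $J^-$ whose levels differ by at most 1. We add $10/\alpha$ items of scale $\alpha$ to one of them, making it the upper block by a margin in $[4,11]$.

There are enough blocks for $O(kL)$ near stations, since all but $k+1$ available blocks can be paired within unit intervals of level.

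Each station carries $1/\alpha$ switches. A *pair switch* puts the heavier item of a pair in the lower block and the lighter item in the upper block, and flipping it exchanges them. A *single switch* puts one item in the lower block, and flipping it moves the item up. The switches add at most 1 to either level. So in (2), every flip has $y'-y\in[3,12]$ at a near station and $y'-y=\Theta(d)$ at a far station.

Set up three families of $kL$ switches, on separate stations. Flipping a family one switch at a time gives a set of changes in $\Psi$ that contains 0:

| Set | Switches | Mesh | Diameter |
|---|---|---|---|
| $A_0$ | pair, near | $O(x)$ | $\Omega(kLx)$ |
| $A_1$ | pair, far | $O(xd)$ | $\Omega(kLxd)$ |
| $A_2$ | single, near | $O(\alpha)$ | $\Omega(kL\alpha)$ |

Next match $kL^2/2$ unused blocks of $J^-$ with unused blocks of $J^+$. Each of these blocks has its own item of scale $\alpha$. In each matched pair, moving the low block's item up raises $\Psi$ by $\Theta(\alpha d)$, and moving the high block's item down lowers it by $\Theta(\alpha d)$. This gives a set $A_3$ of mesh $O(\alpha d)$ that extends a distance $\Omega(kL^2\alpha d)$ on both sides of 0.

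Since $d\le k$, $kxd\ge1$ and $\alpha\le1$, Lemma 2 applies. It shows that $A_0+A_1+A_2+A_3$ has mesh $O(x)=O(1/k)$.

Setting up the stations moves $O(kL)$ items of scale $\alpha$ between blocks of $J_{i-1}$. By (2), it changes $\Psi$ by $O(kL\alpha d)$.

It remains to remove the other ordinary blocks. Group them into $O(k)$ unit intervals of level. Within each group, move whole loads to one receiving block until its load exceeds 1, and then start a new receiver. The total load is at most $k$, so there are $O(k)$ receivers. Declare them special. The other blocks become singletons. Each item moves across a level difference of $O(1)$, so $\Psi$ changes by $O(k)\le O(k\alpha d)$.

The total preparatory change is $O(kL\alpha d)$, which is smaller than the reach of $A_3$ in either direction. Hence some setting of the switches and matched pairs gives a net change of $\Psi$ between $0$ and $O(1/k)$. This completes the proof of Lemma 1. ∎

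### A.3 Proof of Theorem 2

If $R\le\varepsilon$, the claim follows from $\mathcal I\le R$. Assume $R>\varepsilon$.

**A good candidate exists.** Take the optimal encoder $T^*$ of Theorem 1. Delete its light rows and mark the heaviest remaining column. By concavity, adding mass $\mu$ to the columns gives the least entropy when all of it goes to the heaviest one. Hence $H^-\le H(T^*)=R$.

Subadditivity of $\phi$ gives $R\le H^++\delta$, where $\delta$ accounts for a possibly split light symbol. Also $D\le H(T^*|X)$. Therefore $V\ge\mathcal I-\delta$.

Keep the marked column and any columns containing a split symbol. Apply Lemma 1 to the other columns. This lowers both $H^\pm$ by an amount in $[0,\Lambda^7\delta]$, and Lemma 3 bounds the resulting width by $2kL^5$. Round the split to a multiple of $\delta^4$. By (F1), we obtain a candidate with
$$H^-\le R+O(L\delta^4),\qquad V\ge\mathcal I-\Lambda^7\delta-2\delta. \tag{4}$$

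**The dynamic program.** There are at most $1/\delta$ heavy symbols. Enumerate the split symbol and its split, and round all heavy masses down to multiples of $\delta^4$. Put $w=2kL^5$. A state records:

- the placed symbols, as at most $w$ intervals;
- the rounded masses of at most $w+4$ open columns, where the marked column and the split symbol's columns stay open until the end;
- the sum of $\phi$ over the closed columns, with each term rounded to a multiple of $\delta^4$.

A transition places one symbol or closes one column. There are $\delta^{-O(w)}=2^{O(kL^6)}$ states, and we keep one assignment for each reachable state. Every candidate reaches a final state. The remainder of the proof does not use the width of the assignment kept.

By (F1), a final state determines $H^\pm$ and $V$ within $O(L\delta^3)$. So the candidate in (4) passes the test in Step 2, and the selected assignment satisfies
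$$H^-\le R+\delta^2/16,\qquad V\ge\mathcal I-\Lambda^7\delta-3\delta. \tag{5}$$

**Feasibility.** Any encoder accepted in Step 5 has $H(T)\le R$. We must show that some encoder in the sequence has entropy at most $R-2\delta^3$, so that one is accepted. Step 3 ends at entropy $H^-$, so we may assume $H^->R-2\delta^3\ge\delta$.

Let $q$ be the code distribution at the end of Step 3, and let $q_0$ be its largest entry. Let $q'$ be the distribution at $\beta=\delta$. Then
$$H(q)-H(q')=\delta\big(H(q)-\ln(1/q_0)\big)+D_{\rm KL}(q'\|q),$$
and both terms are nonnegative. If $q_0\le3/4$, Pinsker's inequality makes the second term at least $\delta^2/8$. If $q_0>3/4$, then $\ln(1/q_0)\le\frac43(1-q_0)$, so
$$H(q)\ge q_0\ln(1/q_0)+(1-q_0)\ln4\ge\tfrac74\ln(1/q_0).$$
The first term is then at least $\frac37\delta^2$. In both cases, (5) gives $H(q')\le R-\delta^2/16\le R-2\delta^3$.

**Accuracy.** Consecutive entropies in the sequence differ by $O(L\delta)$. In Step 3 this is (F1). In Step 4, consecutive distributions have at most $n+1$ entries and total variation distance at most $\delta/n$. By Fano's inequality, their entropies differ by at most $h(\delta/n)+(\delta/n)\ln n=O(L\delta)$.

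The sequence starts at entropy $H^+$, so the output has $H(T)\ge\min\{H^+,R\}-O(L\delta)$. It also has $H(T|X)\le D+h(\delta)$. Thus
$$\widehat I\ge V-O(L\delta)\ge\mathcal I-\Lambda^8\delta\ge\mathcal I-\varepsilon .$$

**Running time.** We have $k=(1/\varepsilon)^{1/6+o(1)}$, which gives the stated cost for the dynamic program. Only the heavy symbols need sorting. Each move in Step 3 updates the entropy in $O(1)$ operations. In Step 4 the entropy is
$$\phi\big(q_0+\beta(1-q_0)\big)+(1-\beta)\big(H^--\phi(q_0)\big)+(1-q_0)\phi(1-\beta),$$
which also takes $O(1)$ operations. ∎

### A.4 Proof of Theorem 3

We use two known results.

**(PCP)** A 3SAT formula with $N$ clauses can be mapped in polynomial time to a 1-in-3-SAT instance with $N'=N\,\mathrm{polylog}\,N$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, every assignment violates $\Omega(N')$ clauses. This is the quasilinear PCP theorem [15], followed by the standard linear-size reductions of [16, 17].

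**(Routing)** Every permutation of $[b]^r$ is a product of $2r-1$ permutations, each of which changes only one fixed coordinate. They can be found in time polynomial in $b^r$ by bipartite edge coloring [18].

Fix a large integer $r$. Multiplicative constants below may depend on $r$, but constants in exponents do not.

#### Step 1: An orientation problem

We build a graph with edge weights and vertex demands. An orientation *satisfies* a vertex if its incoming weight equals its demand.

For each clause, join a vertex of demand 1 to its three literals, and a vertex of demand 2 to their negations, using edges of weight 1. For a variable with $o$ occurrences, join its two literal vertices by an edge of weight $o$, and give both demand $o$. The total demand and the total weight are both $9N'$. Degrees and weights are bounded by an absolute constant $\Delta$.

Call a literal true if its variable edge points to it. A literal vertex is satisfied exactly when its clause edges all point outward if it is true, and all point inward if it is false. So a satisfiable instance has an orientation satisfying every vertex. Conversely, for each violated clause, its vertex of demand 1 or one of its literal vertices is unsatisfied. An unsatisfiable formula therefore always leaves $\Omega(N')$ vertices unsatisfied.

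Replace each edge by a path of $2r$ edges of the same weight, whose inner vertices have that weight as their demand. These inner vertices are all satisfied exactly when the path is consistently oriented. The new graph has $m=\Theta(N')$ vertices, and its total demand still equals its total weight. For a satisfiable formula all vertices can be satisfied. Otherwise $\Omega(m)$ are always unsatisfied.

#### Step 2: Addresses

Take $b=\Theta(m^{1/(r-1)})$ large enough to give the half-edges of the original graph distinct addresses in $[b]^r$, with those at one vertex differing only in the first coordinate. Apply (Routing) to the permutation that exchanges the two halves of each edge and fixes the unused addresses.

Traverse each path in one chosen direction. Give its edges the *stages* $0,\dots,2r-1$ and the successive addresses $a(e)$ along the route from its first half-edge to its last. Then:

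1. An edge is determined by its stage and address.
2. At each vertex $v$, the addresses of the incident edges agree outside one coordinate $i(v)$.

The *tag* of $e=uv$ lists its stage, the pair $(i(u),a_{i(u)}(e))$ and the pair $(i(v),a_{i(v)}(e))$. Encode it as an integer of size $O(b^2)$. Also fix a proper edge coloring with $2\Delta$ colors.

#### Step 3: Small integers

For each edge $e$ and each $\sigma\in\{0,1\}$, create an *item* $(e,\sigma)$. Its vector consists of:

- two coordinates for each color, equal to $(1,\mathrm{tag}(e))$ for the color of $e$ and to $(0,0)$ otherwise;
- the address $a(e)$ and its squared norm $\|a(e)\|^2$;
- a last coordinate equal to $\sigma\cdot\mathrm{weight}(e)$.

The *target* of $v$ is the sum of the vectors of $(e,0)$ over $e\ni v$, with the last coordinate replaced by the demand of $v$.

Suppose a set of item vectors sums to the target of $v$. The color coordinates force exactly one item for each color present at $v$, with the same tag as the corresponding edge, and no other items. Thus the stages and the $i(v)$-th address coordinates are correct.

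Delete that address coordinate. Let $z_1,\dots,z_j$ be what remains of the items' addresses, and let $z$ be the common remainder at $v$. Then $\sum_l z_l=jz$ and $\sum_l\|z_l\|^2=j\|z\|^2$. As in Behrend's construction [19], it follows that $\sum_l\|z_l-z\|^2=0$. So the set contains exactly one item of each edge at $v$, and the weights of those with $\sigma=1$ sum to the demand.

Read the vectors as integers in a mixed radix system, where each radix just exceeds $\Delta$ times the largest item entry in its coordinate. The product of the radices is
$$B=O(b^{r+O(1)})=O(m^{1+O(1/r)}).$$
Give each item the value $B$ plus its integer. Let $t_v$ be $\deg(v)B$ plus the integer of the target of $v$. A set of items of total value $t_v$ has at most $\Delta$ members. So no carries occur, and its vectors sum to the target. The total value of all items equals $S=\sum_vt_v=\Theta(mB)$.

For a satisfiable formula, give $(e,1)$ to the head of $e$ and $(e,0)$ to its tail. Then every $v$ receives exactly $t_v$.

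Conversely, take any assignment of items to vertices. At each vertex receiving exactly $t_v$, orient $e$ inward if the vertex holds $(e,1)$ and outward if it holds $(e,0)$. Adjacent vertices hold different items, so these choices are consistent, and they satisfy all such vertices. Hence, for an unsatisfiable formula, $\Omega(m)$ vertices miss $t_v$ by at least 1.

#### Step 4: The source

Let $Z=\lceil10S^2/B\rceil$, so that $10S\le Z=O(m^{3+O(1/r)})$. The source symbols are the items, weighted by their values, and one *anchor* of weight $Z-t_v$ for each vertex. Divide by the total weight $mZ$ to obtain $p_X$.

A partition with block weights $W_j$ has entropy $\ln m-F/(mZ)$, where $F=\sum_jW_j\ln(W_j/Z)$. Write $W\ln(W/Z)=(W-Z)+\kappa(W)$. Then
$$0\le\kappa(W)\le\frac{(W-Z)^2}Z,\qquad\text{and}\qquad \kappa(W)\ge\frac{(W-Z)^2}{4Z}\ \text{ if }W\le2Z .$$
A satisfiable formula gives a partition of entropy exactly $\ln m$. For an unsatisfiable formula, every partition falls into one of three cases.

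- **Every block has exactly one anchor.** Then $F=\sum_j\kappa(W_j)=\Omega(m/Z)$ by Step 3.
- **The anchors are separate, and some block has none.** Blocks without anchors have total weight at least $B$ and contribute negatively. The others have $\sum_j|W_j-Z|\le2S$, and contribute at most $-B+4S^2/Z$. So $F\le-0.6B$.
- **Some block has at least two anchors.** It has weight at least $1.9Z$ and contributes more than $1.2Z$. The other blocks with anchors contribute at least $-S\ge-0.1Z$. Those without anchors contribute at least $-S\ln(Z/B)\ge-S\sqrt{Z/B}\ge-Z/3$. So $F\ge Z/2$.

In every case, the entropy differs from $\ln m$ by $\Omega(Z^{-2})$.

#### Step 5: Randomized encoders

Set $\varepsilon=(Z\lceil\log_2Z\rceil)^{-2}$ and choose a rational $R\in[\ln m,\ln m+\varepsilon]$ with $O(\log Z)$ bits. The second case above does not use unsatisfiability. Applied to the partition into singletons, it shows that $R\le H(X)$.

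For a satisfiable formula, $\mathcal I(p_X,R)\ge\ln m$. For an unsatisfiable one, suppose that $\mathcal I(p_X,R)\ge\ln m-2\varepsilon$. The encoder of Theorem 1 then has $H(T)=R$ and $H(T|X)\le3\varepsilon$. By (F2), its moved mass is at most $3\varepsilon$. By (F1), moving it back gives a partition whose entropy is within $O(\varepsilon\ln Z)=o(Z^{-2})$ of $\ln m$. For large $N$ this contradicts Step 4. Hence $\mathcal I(p_X,R)<\ln m-2\varepsilon$.

Evaluating an $\varepsilon$-optimal encoder within $\varepsilon/3$ therefore decides satisfiability. The reduction takes polynomial time, and $1/\varepsilon=O(N^{6+O(1/r)})$. This proves part 2. Given $c<1/6$, choose $r$ so large that $(1/\varepsilon)^c=o(N)$. An algorithm as in part 1 would then decide 3SAT in time $2^{o(N)}$, contradicting ETH. ∎
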